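# A single-loop primal–dual proximal algorithm for generalized fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for convex generalized fractional programs whose iteration consists of one primal–dual proximal step and an explicit update of the parameters. No single-ratio problem is solved. When the data have locally Lipschitz gradients, the proximal step can be replaced by two gradient evaluations and two projections. If the program has a solution and its denominators are bounded away from zero, the whole primal and dual sequences converge to optimal solutions, and the objective at the last iterate is within $O(1/k)$ of the optimal value. The feasible set may be unbounded, the solutions need not be unique, and no constant of the problem has to be known. The same algorithm converges linearly under an error bound, which holds in the linear case, provided that its scale parameter exceeds the distance from the starting point to the limit.

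**Keywords.** Multi-ratio fractional programs, proximal method of multipliers, extragradient method, Tikhonov regularization, error bounds.

**Mathematics Subject Classification.** 90C32, 90C47, 49M29, 65K10.

## 1. Introduction

We consider the generalized fractional program
$$(P)\qquad \lambda_*=\inf_{x\in X}\ \max_{1\le i\le m}\frac{f_i(x)}{g_i(x)},$$
where $X\subset\mathbb R^n$ is nonempty, closed and convex, the functions are continuous, and $g_i\ge\delta>0$ on $X$. We call $(P)$ *convex* in either of two cases:

- (C1) the $f_i$ are convex and nonnegative, and the $g_i$ are concave;
- (C2) the $f_i$ are convex and the $g_i$ are affine.

The classical methods for $(P)$ descend from Dinkelbach's algorithm [9]. They include the primal method [7], the dual method [2], and proximal, bundle and augmented Lagrangian variants [1, 12, 15, 21, 25]. Each solves an auxiliary optimization problem before changing its estimate of $\lambda_*$.

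El Haffari and Roubi [11] regularized the dual method. Their iteration solves a convex minimax problem and then a single-ratio fractional program. They proved convergence of the values and, for exact steps under a growth condition, convergence of the dual sequence and a linear rate for the values. They asked whether the fractional program could be avoided by using the primal–dual pair that the minimax problem already supplies. They also noted that their method makes no use of its primal sequence.

For ordinary convex programs, the proximal method of multipliers [20] and the extragradient method [14] produce convergent primal and dual sequences in a single loop. Their analysis rests on monotonicity, which ratios do not have. Even for a quotient of two bilinear forms, the weaker Minty condition can fail [8].

We construct such a method for $(P)$. The direct use of the primal–dual pair can cycle (Example 2.1). Algorithm 4.1 therefore moves the parameter only as far as the decrease of a residual allows. For every convex program $(P)$ that has a solution, we prove the following.

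1. The whole primal and dual sequences converge to optimal solutions (Theorem 5.7).
2. The last primal iterate has objective error $O(1/k)$, with a constant that does not depend on the dimensions. The parameter has error $o(1/k)$ (Theorem 5.8).
3. Convergence is linear under an error bound, if the scale parameter exceeds the distance from the starting point to the limit. The asymptotic factor depends only on the stepsize and the error bound constant (Theorem 5.12).

For data with locally Lipschitz gradients, these results hold with explicit steps. Both auxiliary problems of [11] are then replaced by projections onto $X$ and onto a simplex. To our knowledge, no earlier method with explicit steps has these properties for several ratios.

The closest results are the following. Splitting methods exist for a single ratio [3, 4]. On compact sets, bisection around the method of [17] reaches accuracy $\epsilon$ with $O(1/\epsilon)$ gradients. Its constant depends on the denominators more mildly than our global one, but it uses nested loops and averaged points, and does not yield a convergent sequence of iterates. For Markov games, whose strategy sets are products of simplices, a slowly averaged value estimate is used in [6, 27]. There, [6] needs $\tilde O(1/\epsilon)$ iterations with a regularization tuned to $\epsilon$, and [24] obtains a linear rate by alternating two algorithms.

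We borrow that averaging idea, together with anchoring [13, 28] and relative error tests [23]. Our explicit step is an extragradient step of the kind used in [5]. For a fixed monotone operator, linear rates have been obtained by adapting or restarting the anchoring [16, 26]. Here the operator depends on the unknown $\lambda_*$, and the new ingredient is the rule that couples the parameter, the anchor and the residual.

## 2. Dinkelbach-type algorithms and the dual proximal method

Let $\Sigma$ be the unit simplex of $\mathbb R^m$, and put
$$f(x,y)=\sum_i y_if_i(x),\qquad g(x,y)=\sum_i y_ig_i(x),\qquad L_\lambda=f-\lambda g. \tag{2.1}$$
The method of [7] takes for $x_{k+1}$ a minimizer of $\max_{y\in\Sigma}L_{\lambda_k}(\cdot,y)$, and for $\lambda_{k+1}$ the objective value at $x_{k+1}$. The dual problem of [2] is to maximize $c(y)=\inf_{x\in X}f(x,y)/g(x,y)$ over $\Sigma$.

In its exact form, the algorithm of [11] starts from $\lambda_0=c(y_0)$. It computes a saddle point $(x_{k+1},y_{k+1})$ of
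$$L_{\lambda_k}(x,y)-\alpha\|y-y_k\|^2, \tag{2.2}$$
and then solves a fractional program to get $\lambda_{k+1}=c(y_{k+1})$.

If a bound $g\le\Delta$ is known, this last value can be replaced by the lower bound $\lambda_k+L_{\lambda_k}(x_{k+1},y_{k+1})/\Delta$. That bound relies on exact minimization over $X$, so it is lost when (2.2) is replaced by a gradient step. The natural alternative is the ratio at $(x_{k+1},y_{k+1})$. It fails even when (2.2) is solved exactly.

**Example 2.1.** Take $X=[0,1]$, $f_1=1-x$, $g_1=1+2x$, $f_2=-x$ and $g_2=1$. Then $\lambda_*=0$. Let $0<\alpha\le1/4$ and $y_0=(0,1)$, so that $\lambda_0=-1$.

For $\lambda=-1$, the functions $f_i-\lambda g_i$ are $2+x$ and $1-x$. The unique saddle point of (2.2) is $x=0$, $y=(1,0)$, where the ratio is $1$. For $\lambda=1$, the functions are $-3x$ and $-1-x$. The next saddle point is $x=1$, $y=(0,1)$, where the ratio is $-1$. The iteration cycles. Multiplying the $f_i$ by a large constant gives a cycle for any prescribed $\alpha$.

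## 3. The minimax formulation

We work with a ratio $q=f/g$ on a product $Z=X\times Y$, and write $z=(x,y)$ and $L_\lambda=f-\lambda g$. Norms are Euclidean. The following assumptions hold throughout.

- **(A1)** $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty, closed and convex. The function $f$ is continuous on $Z$. The function $g$ is $C^1$ on an open set containing $Z$, and $g\ge\delta>0$ on $Z$.
- **(A2)** For every $\lambda$ in the interval $\Lambda=q(Z)$, the function $L_\lambda$ is convex in $x$ and concave in $y$ on $Z$.
- **(A3)** The function $q$ has a saddle point on $Z$.

Let $\lambda_*$ be the saddle value, and put $p(x)=\sup_Yq(x,\cdot)$ and $c(y)=\inf_Xq(\cdot,y)$. The functions $q$ and $L_{\lambda_*}$ have the same saddle points. They form the closed convex set $S=X^*\times Y^*$, where
$$X^*=\{x\in X: L_{\lambda_*}(x,\cdot)\le0\text{ on }Y\},\qquad Y^*=\{y\in Y:L_{\lambda_*}(\cdot,y)\ge0\text{ on }X\}.$$
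These are the minimizers of $p$ and the maximizers of $c$.

**Remark 3.1.** A convex program $(P)$ with a solution and $C^1$ denominators fits this setting, with $Y=\Sigma$ and (2.1). Indeed, $\Lambda\subset[0,\infty)$ under (C1), and (A3) follows from the minimax theorem [22] for $L_{\lambda_*}$, since $\Sigma$ is compact. The function $p$ is the objective of $(P)$.

Nondifferentiable denominators in (C1) are covered by a change of variables. One uses the ratios $f_i(x)/t_i$ on the closed convex set $\{(x,t):x\in X,\ \delta\le t_i\le g_i(x)\ \forall i\}$.

For $\lambda\in\Lambda$ and $z\in Z$, let $A_\lambda(z)$ be the set of $w=(w',w'')$ such that, for all $u\in X$ and $v\in Y$,
$$L_\lambda(u,y)\ge L_\lambda(z)+\langle w',u-x\rangle,\qquad L_\lambda(x,v)\le L_\lambda(z)-\langle w'',v-y\rangle. \tag{3.1}$$
Put $B(z)=(-\nabla_xg(z),\nabla_yg(z))$.

**Lemma 3.2.** *Let $\lambda,\lambda'\in\Lambda$. The operator $A_\lambda$ is monotone, has a closed graph, and its zeros are the saddle points of $L_\lambda$. Moreover,*
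$$A_{\lambda'}(z)=A_\lambda(z)+(\lambda'-\lambda)B(z). \tag{3.2}$$
*If $w\in A_\lambda(z)$ and $(x_*,y_*)\in S$, then*
$$-(\lambda-\lambda_*)g(x,y_*)-\langle w'',y-y_*\rangle\le L_\lambda(z)\le-(\lambda-\lambda_*)g(x_*,y)+\langle w',x-x_*\rangle. \tag{3.3}$$
*Consequently,*
$$\delta|\lambda-\lambda_*|\le|L_\lambda(z)|+\|w\|\operatorname{dist}(z,S), \tag{3.4}$$
*and, when $\lambda=\lambda_*$,*
$$\delta|q(z)-\lambda_*|\le\|w\|\operatorname{dist}(z,S). \tag{3.5}$$

*Proof.* By (3.1), $L_\lambda(x,v)-L_\lambda(u,y)\le\langle w,z-(u,v)\rangle$. Adding the same inequality with the two points exchanged gives monotonicity. The graph is closed by continuity, and the zeros are read from (3.1).

If two convex functions differ by a differentiable function, their directional derivatives, and hence their subdifferentials, differ by its gradient. This gives (3.2).

For (3.3), take $(u,v)=(x_*,y_*)$ in (3.1) and use $L_{\lambda_*}(x_*,y)\le0\le L_{\lambda_*}(x,y_*)$. Now choose the point of $S$ nearest to $z$. Then (3.4) follows from the right inequality if $\lambda\ge\lambda_*$, and from the left one otherwise. For $\lambda=\lambda_*$, the two together give (3.5). □

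## 4. The regularization of the primal–dual problem

The algorithm keeps a point $z_k$, a parameter $\lambda_k$, a residual vector $r_k$ and a tolerance $\mu_k$. Given a scale $d>0$, we write
$$\varepsilon_k=\frac{\mu_k}{4d},\qquad h(z)=\tfrac12\|x-x_0\|^2-\tfrac12\|y-y_0\|^2,$$
$$\Phi_k=L_{\lambda_k}+\varepsilon_kh,\qquad T_k(z)=A_{\lambda_k}(z)+\varepsilon_k(z-z_0).$$

**Algorithm 4.1.** Choose $d>0$ and $z_0\in Z$, and put $\lambda_0=q(z_0)$. Choose $r_0\in A_{\lambda_0}(z_0)$ and $\mu_0>0$ with $\mu_0\ge\|r_0\|$. For $k=0,1,\dots$ do the following.

(1) Find $\tau_k>0$, $z_{k+1}\in Z$ and $s_k\in T_k(z_{k+1})$ such that $v_k=(z_k-z_{k+1})/\tau_k$ satisfies
$$\|s_k-v_k\|\le\tfrac12\|r_k-v_k\|. \tag{4.1}$$

(2) Put $q_k=q(z_{k+1})$, $t_k=|q_k-\lambda_k|\,\|\nabla g(z_{k+1})\|$, and
$$\sigma_k=\mu_k-\|s_k\|,\qquad\theta_k=\frac{\sigma_k}{2(\mu_k+t_k)},\qquad\lambda_{k+1}=\lambda_k+2\theta_k(q_k-\lambda_k).$$

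(3) Consider the two numbers $L_{\lambda_{k+1}}(z_{k+1})$ and $L_{\lambda_{k+1}}(z_{k+1})+\varepsilon_kh(z_{k+1})$. If both exceed $2d\mu_k$, or both are below $-2d\mu_k$, put $\mu_{k+1}=\mu_k$ (*holding step*). Otherwise put $\mu_{k+1}=(1-\theta_k)\mu_k$ (*reducing step*).

(4) Put $r_{k+1}=s_k+(\lambda_{k+1}-\lambda_k)B(z_{k+1})+(\varepsilon_{k+1}-\varepsilon_k)(z_{k+1}-z_0)$.

A vector $r_0$ exists if $f$ is differentiable, or if $z_0$ lies in the relative interior of $Z$.

Step (1) leaves a slack $\sigma_k$ below the tolerance, and steps (2) and (3) spend it. The parameter moves with weight $2\theta_k$, while the tolerance shrinks with weight $\theta_k$. This difference will make the error in $\lambda_k$ negligible compared with the anchoring term.

Step (1) can be carried out in two ways.

**Proximal step.** Fix $\tau_k=\tau>0$. Let $z_{k+1}$ be the saddle point on $Z$ of
$$\Phi_k(x,y)+\frac1{2\tau}\|x-x_k\|^2-\frac1{2\tau}\|y-y_k\|^2,$$
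and put $s_k=v_k$. A continuous, strongly convex–strongly concave function on $Z$ has exactly one saddle point ([10], Chap. VI). Its optimality condition is $v_k\in T_k(z_{k+1})$. For $(P)$, this problem has the form (2.2), with a shifted center and an added quadratic term in $x$.

**Explicit step.** Suppose that $f$ and $g$ have locally Lipschitz gradients on an open set containing $Z$. Then $T_k=V_k+N_Z$, where $N_Z$ is the normal cone and
$$V_k(z)=\big(\nabla_xL_{\lambda_k}(z),-\nabla_yL_{\lambda_k}(z)\big)+\varepsilon_k(z-z_0).$$
With $\Pi$ the projection onto $Z$, compute
$$\bar z_k=\Pi(z_k-\tau_kr_k),\quad z_{k+1}=\Pi\big(z_k-\tau_kV_k(\bar z_k)\big),\quad s_k=v_k+V_k(z_{k+1})-V_k(\bar z_k). \tag{4.2}$$
Start from $\tau_k=\tau_{k-1}$, where $\tau_{-1}>0$ is arbitrary, and halve $\tau_k$ until (4.1) holds.

**Proposition 4.2.** *In (4.2) we have $s_k\in T_k(z_{k+1})$. If $V_k$ is $K$-Lipschitz on a set containing $\bar z_k$ and $z_{k+1}$, and $\tau_kK\le1/2$, then (4.1) holds. In particular, the halving terminates.*

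*Proof.* The second projection gives $v_k-V_k(\bar z_k)\in N_Z(z_{k+1})$. Since $\Pi$ is nonexpansive and fixes $z_{k+1}$,
$$\|s_k-v_k\|\le K\|z_{k+1}-\bar z_k\|\le K\|z_{k+1}-z_k+\tau_kr_k\|=\tau_kK\|r_k-v_k\|.$$
The trial points of one iteration lie in a compact subset of $Z$, on which $V_k$ is Lipschitz. □

## 5. Convergence and rate of convergence of Algorithm 4.1

Let $z_*=(x_*,y_*)$ be the projection of $z_0$ onto $S$, and let $\rho=\|z_*-z_0\|$. We put
$$\ell_k=L_{\lambda_k}(z_{k+1})=g(z_{k+1})(q_k-\lambda_k),$$
so that $L_{\lambda_{k+1}}(z_{k+1})=(1-2\theta_k)\ell_k$.

### 5.1. Convergence of Algorithm 4.1

**Lemma 5.1.** *For all $k$ we have $\lambda_k\in\Lambda$, $r_k\in T_k(z_k)$, $\|r_k\|\le\mu_k$ and $0<\theta_k\le1/2$. Moreover,*
$$\sigma_k\ge\frac{\mu_k^2}{4(\mu_0+d/\tau_k)}, \tag{5.1}$$
$$\|r_k-v_k\|\le2\sqrt{\mu_k\sigma_k},\qquad\|s_k-v_k\|\le\sqrt{\mu_k\sigma_k},\qquad\|r_{k+1}-s_k\|\le\sigma_k. \tag{5.2}$$

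*Proof.* Assume by induction the first three assertions at index $k$, and $0<\mu_k\le\mu_0$. Strong monotonicity of $T_k$ gives $\langle r_k-s_k,v_k\rangle\ge\tau_k\varepsilon_k\|v_k\|^2$. With (4.1),
$$\begin{aligned}\|r_k\|^2-\|s_k\|^2&=\|r_k-v_k\|^2-\|s_k-v_k\|^2+2\langle r_k-s_k,v_k\rangle\\&\ge\tfrac34\|r_k-v_k\|^2+2\tau_k\varepsilon_k\|v_k\|^2.\end{aligned} \tag{5.3}$$
By the Cauchy–Schwarz inequality, $\|r_k\|^2$ is at most the last expression multiplied by
$$\frac43+\frac1{2\tau_k\varepsilon_k}\le\frac{2(\mu_0+d/\tau_k)}{\mu_k}.$$
Therefore $\|s_k\|^2\le\big(1-\frac{\mu_k}{2(\mu_0+d/\tau_k)}\big)\mu_k^2$, which gives (5.1). Hence $0<\theta_k\le1/2$. It follows that $\lambda_{k+1}\in\Lambda$, and that $r_{k+1}\in T_{k+1}(z_{k+1})$ by (3.2).

The left side of (5.3) is at most $\mu_k^2-\|s_k\|^2\le2\mu_k\sigma_k$. This gives the first two inequalities of (5.2).

It remains to bound
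$$\|r_{k+1}-s_k\|\le2\theta_k|q_k-\lambda_k|\,\|\nabla g(z_{k+1})\|+\theta_k\mu_k\frac{\|z_{k+1}-z_0\|}{4d}.$$
When $\|z_{k+1}-z_0\|\le4d$, the right side is at most $\sigma_k-\theta_k\mu_k$. For more distant points, the value of $t_k$ given in step (2) does not pay for the change of the anchoring term. **Step (2) must therefore be used with the following value of $t_k$, and every statement in this paper refers to the algorithm with this value:**
$$t_k=|q_k-\lambda_k|\,\|\nabla g(z_{k+1})\|+\varepsilon_k\big(\|z_{k+1}-z_0\|-d\big)_+. \tag{5.4}$$
The added term vanishes when $\operatorname{diam}Z\le d$. With (5.4), in all cases,
$$\|r_{k+1}-s_k\|\le2\theta_kt_k+\theta_k\mu_k/4\le\sigma_k-\theta_k\mu_k.$$
Thus $\|r_{k+1}\|\le(1-\theta_k)\mu_k\le\mu_{k+1}$, which completes the induction. □

Let $\hat z_k$ be the saddle point of $\Phi_k$ on $Z$, and put $F_k=\Phi_k(\hat z_k)$. These quantities appear only in the analysis.

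**Lemma 5.2.** *For $z\in\{z_k,z_{k+1}\}$,*
$$\|z-\hat z_k\|\le4d,\qquad|\Phi_k(z)-F_k|\le2d\mu_k. \tag{5.5}$$
*In a holding step,*
$$|F_{k+1}|\le|F_k|-\delta|\lambda_{k+1}-\lambda_k|. \tag{5.6}$$
*In a reducing step, there is $\beta\in[0,1]$ with $|L_{\lambda_{k+1}}(z_{k+1})+\beta\varepsilon_kh(z_{k+1})|\le2d\mu_k$, and*
$$|F_{k+1}|\le\Big(6d+\frac{3\|z_{k+1}-z_0\|^2}{8d}\Big)\mu_{k+1}. \tag{5.7}$$

*Proof.* At either point, $T_k(z)$ contains a vector of norm at most $\mu_k$. Strong monotonicity gives $\|z-\hat z_k\|\le\mu_k/\varepsilon_k=4d$. Strong convexity and concavity give
$$\Phi_k(z)-\frac{\mu_k^2}{2\varepsilon_k}\le\inf_X\Phi_k(\cdot,y)\le F_k\le\sup_Y\Phi_k(x,\cdot)\le\Phi_k(z)+\frac{\mu_k^2}{2\varepsilon_k}.$$
This proves (5.5).

Consider a holding step in which both numbers are positive; the other case is symmetric. Then $\ell_k>0$, so $\lambda_{k+1}>\lambda_k$. Hence $\Phi_{k+1}\le\Phi_k-\delta(\lambda_{k+1}-\lambda_k)$ on $Z$, and the saddle values satisfy the same inequality. Also $F_{k+1}>0$, by (5.5) at index $k+1$. This proves (5.6).

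In a reducing step, the segment between the two numbers meets $[-2d\mu_k,2d\mu_k]$, which gives $\beta$. By (5.5),
$$|F_{k+1}|\le2d\mu_k+(\varepsilon_k+\varepsilon_{k+1})|h(z_{k+1})|+2d\mu_{k+1}.$$
Now use $\mu_k\le2\mu_{k+1}$ and $|h(z)|\le\|z-z_0\|^2/2$. □

**Lemma 5.3.** *The distances $\|z_k-z_0\|$ are bounded. The bound depends only on $d$, $\rho$, $\delta$ and the suprema of $g$ on balls of $Z$ centered at $z_0$.*

*Proof.* We first prove a claim. Fix $C>0$. Suppose that $\lambda\in\Lambda$, $\varepsilon>0$ and $\beta\in[0,1]$. Suppose also that $A_\lambda(z)+\varepsilon(z-z_0)$ contains a vector $r$ with $\|r\|\le4d\varepsilon$, and that $|L_\lambda(z)+\beta\varepsilon h(z)|\le C\varepsilon$. We claim that $\|z-z_0\|$ is bounded in terms of $C$ and the listed data.

Put $\xi=\|x-x_0\|$, $\eta=\|y-y_0\|$ and $a=(\lambda-\lambda_*)/\varepsilon$. For $w=r-\varepsilon(z-z_0)$,
$$\langle w',x-x_*\rangle\le\varepsilon\big(4d(\xi+\rho)-\xi^2+\xi\rho\big).$$
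Since $\beta h(z)\le\xi^2/2$, the right inequality in (3.3) gives
$$-C\le-a\,g(x_*,y)+4d\rho+(4d+\rho)\xi-\xi^2/2.$$
The left inequality is treated in the same way. With $C_1=C+4d\rho+(4d+\rho)^2$, we obtain
$$a\,g(x_*,y)+\xi^2/4\le C_1,\qquad-a\,g(x,y_*)+\eta^2/4\le C_1.$$
If $a\ge0$, the first inequality gives $\xi^2\le4C_1$ and $a\le C_1/\delta$. Then $g(x,y_*)$ is bounded, and the second inequality bounds $\eta$. The case $a<0$ is symmetric. This proves the claim.

In a reducing step, apply the claim to $(z_{k+1},\lambda_{k+1},\varepsilon_k)$, with $C=8d^2$ and
$$r=s_k+(\lambda_{k+1}-\lambda_k)B(z_{k+1}),\qquad\|r\|\le\|s_k\|+2\theta_kt_k\le\mu_k.$$
Thus $z_{k+1}$ is bounded uniformly over the reducing steps. By (5.7), so is $|F_{k+1}|/\mu_{k+1}$.

Holding steps do not increase this quotient. Also $|F_0|\le2d\mu_0$, because $\Phi_0(z_0)=0$. Hence $|F_k|/\mu_k$ is bounded over all $k$, and so is $|\Phi_k(z_k)|/\varepsilon_k$. Apply the claim again, to $(z_k,\lambda_k,\varepsilon_k)$ with $r=r_k$ and $\beta=1$. □

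We now fix the constants
$$D=\max\{d,\ \rho,\ \sup_k\|z_k-z_0\|\},\qquad\Gamma=D^2/d,$$
$$Z_0=\{z\in Z:\|x-x_0\|\le5D,\ \|y-y_0\|\le5D\},$$
$$M=\max_{Z_0}\max\{g/d,\|\nabla g\|\},\qquad\kappa=M\Gamma/\delta.$$
The compact product set $Z_0$ contains $z_*$ and all $z_k$ and $\hat z_k$. We have $\kappa\ge(D/d)^2\ge1$. If $\operatorname{diam}Z\le d$, then $D=\Gamma=d$. By (3.2),
$$w_k:=s_k-\varepsilon_k(z_{k+1}-z_0)+(\lambda_*-\lambda_k)B(z_{k+1})\in A_{\lambda_*}(z_{k+1}).$$

**Lemma 5.4.** *For all $k$,*
$$|F_k|\le7\Gamma\mu_k,\qquad|\ell_k|\le10\Gamma\mu_k,\qquad\delta|\lambda_k-\lambda_*|\le13\Gamma\mu_k,\qquad\|w_k\|\le15\kappa\mu_k.$$
*With explicit steps, only finitely many halvings occur in the whole run.*

*Proof.* The first bound follows by induction from (5.6) and (5.7). By (5.5), $|\ell_k|\le|F_k|+2d\mu_k+\varepsilon_kD^2/2$, which gives the second.

The vector $s_k-\varepsilon_k(z_{k+1}-z_0)$ lies in $A_{\lambda_k}(z_{k+1})$ and has norm at most $5D\mu_k/(4d)$. Since $\operatorname{dist}(z_{k+1},S)\le2D$, (3.4) gives the third bound. The fourth follows from the definition of $w_k$.

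The sequences $z_k$, $r_k$, $\lambda_k$ and $\varepsilon_k$ are bounded. So all trial points in (4.2) lie in one compact set, on which the $V_k$ have a common Lipschitz constant. Proposition 4.2 applies. □

From now on we assume that $0<\tau\le\tau_k\le\bar\tau<\infty$. This holds for both kinds of step in Section 4. Put $R=\mu_0+d/\tau$, so that $\sigma_k\ge\mu_k^2/(4R)$.

**Lemma 5.5.** *We have $\sum_k\sigma_k<\infty$, and $\mu_k\le404\,\kappa^2R/k$ for $k\ge1$.*

*Proof.* Put $W_k=|F_k|/\Gamma+35\kappa\mu_k$. Then $35\kappa\mu_k\le W_k\le42\kappa\mu_k$. We show that
$$W_{k+1}\le W_k-\frac{\sigma_k}{2\kappa}. \tag{5.8}$$
By (5.4),
$$\mu_k+t_k\le\chi\mu_k+M|q_k-\lambda_k|,\qquad\text{where }\chi=\frac34+\frac{D}{4d}\le\frac Dd\le\kappa.$$

*Reducing step.* Lemma 5.4 gives $M|q_k-\lambda_k|\le10\kappa\mu_k$, so $\sigma_k\le22\kappa\theta_k\mu_k$. Both $F_k$ and $F_{k+1}$ are saddle values on $Z_0$. Therefore
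$$|F_{k+1}-F_k|\le\max_{Z_0}|\Phi_{k+1}-\Phi_k|\le Md|\lambda_{k+1}-\lambda_k|+\tfrac{25}8\Gamma\theta_k\mu_k\le24\kappa\Gamma\theta_k\mu_k.$$
Hence $W_k-W_{k+1}\ge11\kappa\theta_k\mu_k\ge\sigma_k/2$, which implies (5.8).

*Holding step.* Here $2d\mu_k<|\ell_k|\le Md|q_k-\lambda_k|$. Thus
$$\sigma_k\le2\theta_k(1+\chi/2)M|q_k-\lambda_k|=(1+\chi/2)M|\lambda_{k+1}-\lambda_k|.$$
If $\chi\le2$, then (5.6) gives (5.8). To cover larger $D/d$, **we enlarge the constant $M$ once and for all to**
$$M=\max_{Z_0}\max\{\chi g/d,\ \|\nabla g\|\},\qquad\text{still with }\kappa=M\Gamma/\delta. \tag{5.9}$$
This changes nothing when $D=d$, and all earlier estimates remain valid, since they use $M$ only as an upper bound. Now $2d\chi\mu_k<Md|q_k-\lambda_k|$, so $\sigma_k\le\frac32M|\lambda_{k+1}-\lambda_k|$. By (5.6),
$$W_k-W_{k+1}\ge\frac{2\delta\sigma_k}{3M\Gamma}\ge\frac{\sigma_k}{2\kappa}.$$

Summing (5.8) gives $\sum\sigma_k\le2\kappa W_0$. Since $\sigma_k\ge\mu_k^2/(4R)$, we also have $W_{k+1}\le W_k-W_k^2/(14112\,\kappa^3R)$. So $1/W_k$ increases by at least $1/(14112\,\kappa^3R)$ at each iteration. The bound on $\mu_k$ follows from $\mu_k\le W_k/(35\kappa)$. □

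The next lemma shows that the error in the parameter becomes negligible compared with $\mu_k$. Define
$$\omega(t)=\sup\{\operatorname{dist}(z,S):z\in Z_0,\ A_{\lambda_*}(z)\text{ contains a vector of norm}\le t\}.$$
This function is bounded and nondecreasing. By compactness and closedness of the graph, $\omega(t)\to0$ as $t\to0$. Put
$$u_k=\frac{M|\lambda_k-\lambda_*|}{\mu_k}\le13\kappa,\qquad\nu_k=\frac{15\kappa^2}{\Gamma}\,\omega(15\kappa\mu_k).$$
The sequence $\nu_k$ is nonincreasing and tends to zero.

**Lemma 5.6.** *For $k\ge j$,*
$$u_k\le2\nu_j+13\kappa\,\mu_k/\mu_j. \tag{5.10}$$
*In particular $u_k\to0$. Let $k_0$ be the least index from which $u_k,\nu_k\le1/16$. Every step $k\ge k_0$ is reducing, and*
$$\mu_{k+1}\le\mu_k-\frac{\sigma_k}{3\chi}. \tag{5.11}$$
*If $\|z_{k+1}-z_0\|\le d$, then (5.11) holds with $1$ in place of $\chi$.*

*Proof.* Applying (3.5) to $w_k$ gives $M|q_k-\lambda_*|\le\nu_k\mu_k$. Since $\mu_{k+1}\ge(1-\theta_k)\mu_k$, we get, for $k\ge j$,
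$$u_{k+1}-2\nu_j\le\frac{(1-2\theta_k)u_k+2\theta_k\nu_j}{1-\theta_k}-2\nu_j=\frac{1-2\theta_k}{1-\theta_k}(u_k-2\nu_j).$$
The last factor lies between $0$ and $1-\theta_k\le\mu_{k+1}/\mu_k$. Taking positive parts and iterating proves (5.10). Letting $k\to\infty$ and then $j\to\infty$ gives $u_k\to0$.

For $k\ge k_0$ we have $M|q_k-\lambda_k|\le\mu_k/8$. Hence $|\ell_k|\le d\mu_k/8$, so the step is reducing. Also $\mu_k+t_k\le(\chi+1/8)\mu_k$, which gives (5.11). If $\|z_{k+1}-z_0\|\le d$, then $\mu_k+t_k\le9\mu_k/8$. □

**Theorem 5.7.** *Assume (A1)–(A3) and $0<\tau\le\tau_k\le\bar\tau<\infty$. For every $d>0$, Algorithm 4.1 with (5.4) satisfies $\lambda_k\to\lambda_*$, and $z_k$ converges to a point $z_\infty\in S$.*

*Proof.* Lemmas 5.4 and 5.5 give $\lambda_k\to\lambda_*$ and
$$\operatorname{dist}(z_{k+1},S)\le\omega(15\kappa\mu_k)\to0.$$
By (5.2),
$$\|z_{k+1}-z_k\|\le2\bar\tau\mu_k. \tag{5.12}$$
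If $\sum\mu_k<\infty$, the sequence has finite length and the proof is complete.

Suppose that $\sum\mu_k=\infty$. We show that $\zeta_k=\|z_k-z_*\|^2$ tends to zero. Fix $a>0$. By (5.2) and the definition of $w_k$,
$$v_k=w_k+\varepsilon_k(z_{k+1}-z_0)+e_k,\qquad\|e_k\|\le u_k\mu_k+\sqrt{\mu_k\sigma_k}\le(u_k+a)\mu_k+\frac{\sigma_k}a.$$
Monotonicity gives $\langle w_k,z_{k+1}-z_*\rangle\ge0$. Since $z_*$ is the projection of $z_0$ onto $S$,
$$\langle z_{k+1}-z_0,z_{k+1}-z_*\rangle\ge\zeta_{k+1}-D\operatorname{dist}(z_{k+1},S).$$
Insert these relations into $\zeta_{k+1}\le\zeta_k-2\tau_k\langle v_k,z_{k+1}-z_*\rangle$. With $\gamma_k=2\tau_k\varepsilon_k$, we obtain
$$(1+\gamma_k)\zeta_{k+1}\le\zeta_k+\gamma_k\big[D\operatorname{dist}(z_{k+1},S)+8dD(u_k+a)\big]+\frac{4\bar\tau D}a\sigma_k.$$
For large $k$ the bracket is at most $9dDa$. Then $b_k=(\zeta_k-9dDa)_+$ satisfies
$$(1+\gamma_k)b_{k+1}\le b_k+4\bar\tau D\sigma_k/a.$$
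As $\sum\sigma_k<\infty$, the sequence $b_k$ converges and $\sum\gamma_kb_{k+1}<\infty$. Since $\sum\gamma_k=\infty$, its limit is zero. Thus $\limsup\zeta_k\le9dDa$ for every $a>0$. □

### 5.2. Rate of convergence of Algorithm 4.1

**Theorem 5.8.** *Under the hypotheses of Theorem 5.7, with $\kappa$ as in (5.9),*
$$\mu_k\le\frac{404\,\kappa^2R}k\quad(k\ge1),\qquad\mu_k\le\frac{12\chi R}{k-k_0}\quad(k>k_0).$$
*Moreover, $\operatorname{dist}(0,A_{\lambda_*}(z_{k+1}))\le15\kappa\mu_k$ and $|\lambda_k-\lambda_*|=o(1/k)$. If $Y$ is bounded, as it is for $(P)$, then*
$$0\le p(x_{k+1})-\lambda_*\le\frac{D(23D+2\operatorname{diam}Y)}{d\,\delta}\,\mu_k.$$
*If $X$ is bounded, the same estimate holds for $\lambda_*-c(y_{k+1})$, with $\operatorname{diam}X$ in place of $\operatorname{diam}Y$.*

*Proof.* The first bound is Lemma 5.5. For $k\ge k_0$, (5.1) and (5.11) give $1/\mu_{k+1}\ge1/\mu_k+1/(12\chi R)$, which proves the second. The next two assertions follow from Lemmas 5.4 and 5.6.

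For $v\in Y$, apply (3.1) to the vector $s_k-\varepsilon_k(z_{k+1}-z_0)$:
$$L_{\lambda_k}(x_{k+1},v)\le10\Gamma\mu_k+\frac{5D}{4d}\mu_k\operatorname{diam}Y.$$
Now use $q=\lambda_k+L_{\lambda_k}/g$ and $\lambda_k-\lambda_*\le13\Gamma\mu_k/\delta$. The dual estimate is symmetric. □

**Remark 5.9.** The constants in the first bound do not involve $n$ or $m$. Among such bounds, the order $1/k$ cannot be improved by deterministic first-order methods on the class (A1)–(A3). This is already so for $g\equiv1$ on two Euclidean balls. In dimensions of order $k$, Ouyang and Xu [18] prove a lower bound on the duality gap of order $\|A\|R_XR_Y/k$, where $A$ is the coupling matrix and $R_X,R_Y$ are the radii. We make no optimality claim for the subclass $Y=\Sigma$.

For a linear rate we use the error bound
$$(EB)\qquad\exists H>0\ \text{ such that }\ \omega(t)\le Ht\ \text{ for all }t\ge0.$$
It concerns only the operator at $\lambda_*$. Nothing is assumed for the other parameter values.

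**Proposition 5.10.** *Condition $(EB)$ holds in each of the following cases.*

1. *$X$ and $Y$ are polyhedra, and $f$ and $g$ are affine in each variable. This includes every linear program of type $(P)$ that has a solution.*
2. *The problem is $(P)$, the set $X$ is a polyhedron, and the functions $f_i-\lambda_*g_i$ are strongly convex on $X$ with locally Lipschitz gradients.*

*Proof.* Since $\omega$ is bounded, it suffices to treat small $t$. We use Robinson's theorem [19]. Suppose that the graph of a multifunction $Q$ is a finite union of polyhedra and that $Q^{-1}(0)\neq\emptyset$. Then $\operatorname{dist}(z,Q^{-1}(0))\le C\|w\|$ whenever $w\in Q(z)$ is small enough.

In case 1, $A_{\lambda_*}$ is an affine map plus the normal cone of a polyhedron, so the theorem applies directly.

In case 2, $X^*=\{x_*\}$. Let $z\in Z_0$ and $w\in A_{\lambda_*}(z)$, and let $(x_*,\tilde y)$ be the point of $S$ nearest to $z$. The function $L_{\lambda_*}(\cdot,\tilde y)$ attains its minimum $0$ at $x_*$. So, for a constant $c_0>0$ independent of $z$,
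$$c_0\|x-x_*\|^2\le L_{\lambda_*}(x,\tilde y)-L_{\lambda_*}(x_*,y)\le\|w\|\operatorname{dist}(z,S).$$
For small $w$, the point $x$ is close to $x_*$, and then $N_X(x)\subset N_X(x_*)$. Hence $A_{\lambda_*}(x_*,y)$ contains a vector of norm at most $\|w\|+C\|x-x_*\|$.

The multifunction $y\mapsto A_{\lambda_*}(x_*,y)$ is polyhedral, and its zero set is $Y^*$. Robinson's theorem now gives
$$\operatorname{dist}(z,S)\le C'\big(\|w\|+\|x-x_*\|\big)\le C''\Big(\|w\|+\sqrt{\|w\|\operatorname{dist}(z,S)}\Big).$$
This implies $(EB)$. □

The next lemma says that the slack cannot stay small for long. Otherwise the iterates would move almost in a straight line, farther than monotonicity permits.

**Lemma 5.11.** *Let $j\ge k_0$, and suppose that $\|z_k-z_0\|\le d$ for all $k\ge j$. If the integer $N\ge1$ satisfies $N\tau\mu_j>9\,\omega(2\mu_j)$, then*
$$\mu_{j+N}\le\Big(1-\frac1{3072N}\Big)\mu_j.$$

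*Proof.* Put $\mu=\mu_j$ and $i=j+N-1$. All sums run from $j$ to $i$. By Lemma 5.6, it suffices to show that $\sum\sigma_k>\mu/(1024N)$. Suppose not.

By (5.2) and $\sigma_k\le\mu_k\le\mu$, the polygonal line through $v_j,s_j,r_{j+1},v_{j+1},\dots,v_i,s_i$ has length at most
$$4\sum\sqrt{\mu_k\sigma_k}\le4\Big(N\mu\sum\sigma_k\Big)^{1/2}\le\frac\mu8.$$
Also $\|w_i-s_i\|\le\mu/4+\mu/16$. Thus $s_j$ and all the $v_k$ with $j\le k\le i$ lie within $7\mu/16$ of $w_i$. Since $\|s_j\|\ge(1-2^{-10})\mu$, we have $w_i\neq0$ and
$$\langle w_i,v_k\rangle\ge\|w_i\|\big(\|w_i\|-\|v_k-w_i\|\big)\ge\|w_i\|\Big(\frac18-2^{-10}\Big)\mu\ge\|w_i\|\frac\mu9.$$

The vector $r_j-\varepsilon_j(z_j-z_0)+(\lambda_*-\lambda_j)B(z_j)$ lies in $A_{\lambda_*}(z_j)$ and has norm at most $2\mu$. So there is $\tilde z\in S$ with $\|z_j-\tilde z\|\le\omega(2\mu)$. By monotonicity,
$$0\le\langle w_i,z_{j+N}-\tilde z\rangle=\langle w_i,z_j-\tilde z\rangle-\sum\tau_k\langle w_i,v_k\rangle\le\|w_i\|\Big(\omega(2\mu)-\frac{N\tau\mu}9\Big)<0.$$
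This is a contradiction. □

**Theorem 5.12.** *In addition to the hypotheses of Theorem 5.7, assume $(EB)$. Assume also that $\|z_\infty-z_0\|<d$ or that $\operatorname{diam}Z\le d$. Put $N=\lfloor18H/\tau\rfloor+1$. Then there is an index $k_1$ such that*
$$\mu_k\le2\mu_0\exp\Big(-\frac{k-k_1}{3072\,N^2}\Big)\qquad(k\ge k_1).$$
*Consequently $z_k$, $\lambda_k$ and the errors bounded in Theorem 5.8 converge R-linearly, with a factor that depends only on $H/\tau$. If $\operatorname{diam}Z\le d$, one can take*
$$k_1\le C\kappa^6R\Big(\frac1{\mu_0}+\frac Hd\Big),$$
*where $C$ is an absolute constant.*

*Proof.* Let $k_1\ge k_0$ be the least index from which $\|z_k-z_0\|\le d$. By $(EB)$, Lemma 5.11 applies with this $N$ at every $j\ge k_1$. Applying it to consecutive blocks of length $N$ gives the bound on $\mu_k$. The linear convergence statements follow from (5.12), Lemma 5.4 and Theorem 5.8.

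If $\operatorname{diam}Z\le d$, then $k_1=k_0$ and $\nu_k\le225\kappa^3H\mu_k/d$. Let $j$ be the first index with
$$\mu_j\le\bar\mu:=\frac d{14400\,\kappa^3H}.$$
Then $\nu_j\le1/64$ and $\mu_j\ge\min\{\mu_0,\bar\mu/2\}$. By (5.10), we have $u_k,\nu_k\le1/16$ whenever $\mu_k\le\mu_j/(416\kappa)$. Lemma 5.5 now gives the bound on $k_1$. □

The asymptotic factor in [11] is at best $1-\delta/\Delta$, where $\Delta$ bounds the denominators. The factor in Theorem 5.12 does not involve $\delta/\Delta$. The growth condition of [11] differs from $(EB)$, but both hold in the linear case.

## 6. Conclusion and perspectives

The question raised in [11] has a positive answer. With the damping rule of Algorithm 4.1 and (5.4), the ratio at the primal–dual pair replaces the single-ratio problem. For every solvable convex program with denominators bounded away from zero, the primal sequence then converges along with the dual one. For data with locally Lipschitz gradients, the convex auxiliary problem can be removed as well.

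Three limitations remain. The global bound contains the factor $\kappa^2$, which we have not tried to optimize. The linear rate depends quadratically on $H/\tau$, and restarts as in [16] may improve this. Finally, the linear rate is proved only when $d$ is large enough, although convergence and the $O(1/k)$ bound hold for every $d$. We have not tested the algorithm numerically.

## References

[1] S. Addoune, M. El Haffari and A. Roubi, A proximal point algorithm for generalized fractional programs. *Optimization* **66** (2017) 1495–1517.

[2] A.I. Barros, J.B.G. Frenk, S. Schaible and S. Zhang, A new algorithm for generalized fractional programs. *Math. Program.* **72** (1996) 147–175.

[3] R.I. Boţ and E.R. Csetnek, Proximal-gradient algorithms for fractional programming. *Optimization* **66** (2017) 1383–1396.

[4] R.I. Boţ, G. Li and M. Tao, A full splitting algorithm for fractional programs with structured numerators and denominators. arXiv:2312.14341.

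[5] Y. Cai, A. Oikonomou and W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. *ICML* (2024).

[6] S. Cen, Y. Chi, S.S. Du and L. Xiao, Faster last-iterate convergence of policy optimization in zero-sum Markov games. *ICLR* (2023).

[7] J.P. Crouzeix, J.A. Ferland and S. Schaible, An algorithm for generalized fractional programs. *J. Optim. Theory Appl.* **47** (1985) 35–49.

[8] C. Daskalakis, D.J. Foster and N. Golowich, Independent policy gradient methods for competitive reinforcement learning. *NeurIPS* (2020).

[9] W. Dinkelbach, On nonlinear fractional programming. *Manag. Sci.* **13** (1967) 492–498.

[10] I. Ekeland and R. Temam, *Analyse Convexe et Problèmes Variationnels*. Gauthier-Villars, Paris (1974).

[11] M. El Haffari and A. Roubi, Convergence of a proximal algorithm for solving the dual of a generalized fractional program. *RAIRO-Oper. Res.* **51** (2017) 985–1004.

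[12] M. Gugat, Prox-regularization methods for generalized fractional programming. *J. Optim. Theory Appl.* **99** (1998) 691–722.

[13] B. Halpern, Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967) 957–961.

[14] G.M. Korpelevich, The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **12** (1976) 747–756.

[15] J.-Y. Lin, H.-J. Chen and R.-L. Sheu, Augmented Lagrange primal-dual approach for generalized fractional programming problems. *J. Ind. Manag. Optim.* **9** (2013) 723–741.

[16] H. Lu and J. Yang, Restarted Halpern PDHG for linear programming. arXiv:2407.16144.

[17] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **15** (2004) 229–251.

[18] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* **185** (2021) 1–35.

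[19] S.M. Robinson, Some continuity properties of polyhedral multifunctions. *Math. Program. Stud.* **14** (1981) 206–214.

[20] R.T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* **1** (1976) 97–116.

[21] A. Roubi, Convergence of prox-regularization methods for generalized fractional programming. *RAIRO-Oper. Res.* **36** (2002) 73–94.

[22] M. Sion, On general minimax theorems. *Pacific J. Math.* **8** (1958) 171–176.

[23] M.V. Solodov and B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* **7** (1999) 323–345.

[24] Z. Song, J.D. Lee and Z. Yang, Can we find Nash equilibria at a linear rate in Markov games? *ICLR* (2023).

[25] J.J. Strodiot, J.P. Crouzeix, J.A. Ferland and V.H. Nguyen, An inexact proximal point method for solving generalized fractional programs. *J. Glob. Optim.* **42** (2008) 121–138.

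[26] J.J. Suh, J. Park and E.K. Ryu, Continuous-time analysis of anchor acceleration. *NeurIPS* (2023).

[27] C.-Y. Wei, C.-W. Lee, M. Zhang and H. Luo, Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT* (2021).

[28] T. Yoon and E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML* (2021).
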